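\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cov}{\widehat{\Sigma}}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Calibrated Least Squares without Duality:\\
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the theorem of
Agarwal, Kakade, Karampatziakis, Song and Valiant that alternating
least-squares fits learn a noiseless multi-class generalized linear
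model with an unknown link. The proof consists of one orthogonality
relation, two chains of inequalities and a one-line induction. It uses
no convex duality, no line search and no bound on the iterates. It
improves the error after $t$ rounds from $22\kappa^2/t$ to
$8\kappa^2/(t+4\kappa)$, where $\kappa$ is the condition number of the
link. It also gives a $1/t$ rate from any starting point, with or
without clipping.
\end{abstract}

\section{Introduction}

Our goal is to explain, as simply as possible, why a multi-class
generalized linear model (GLM) $y=g(W^*x)$ can be fitted by least
squares when neither the weights $W^*$ nor the link $g$ are known. The
Calibrated Least Squares algorithm of \citet{AKKSV} alternates two
regressions. It regresses the residual on the features, and then it
regresses the labels on a dictionary of functions of the resulting
predictions. The joint problem is not convex. Nevertheless, the main
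guarantee of that paper, its Theorem~2, bounds the mean squared error
after $t$ rounds by $22\kappa^2/t$. Here $g$ is the gradient of a convex
function, is $L$-Lipschitz and $\mu$-strongly monotone, and
$\kappa=L/\mu$.

The original proof passes to the Fenchel conjugate and invokes both
directions of the duality between smoothness and strong convexity. It
then performs an exact line search from the current predictions
$\tilde y$ along $v=g^{-1}(\tilde y)$. This puts $\norm{v}^2$ in a
denominator, so $v$ has to be bounded along the whole trajectory. That
bound draws on the value of $g(0)$, the form of the labels and the
clipping of predictions to the simplex. The outcome is a quadratic
recursion for the error.\footnote{In the arXiv text the recursion gives
$22k\kappa^2/t$ for $k$ classes, and the factor $k$ is then dropped. The
slip is easily repaired. The extra factor comes from the bound on $v$,
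which we do not need.}

These steps can be avoided by noticing that the residual $\tilde y-y$ is
the gradient at $v$ of a convex loss whose minimizer is the vector $z$ of
true scores. The elementary quadratic bounds on this loss then supply
two terms at once. The first contracts the error. The second, a multiple
of $\norm{v-z}^2$, cancels the part of $\norm{v}^2$ that depends on the
trajectory. Only the constant $\norm{z}^2$ is left, and the recursion is
linear.

\medskip\noindent
{\bf Our Contributions:}
We prove the unknown-link theorem at full strength in this way
(Theorem~\ref{thm:unknown}). The proof relies only on
Lemma~\ref{lem:quad}, a two-line calculus fact, and on basic properties
of Euclidean projections. Because the iterates are never bounded, it
gives more at no extra cost. The starting point is arbitrary, clipping is
optional, and $g(0)$ need not be normalized. For fixed $L$ and true
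scores of fixed size, the number of rounds needed grows at most linearly
in $\kappa$.

For completeness we also prove the other theorem of \citet{AKKSV}, which
concerns a known link (Theorem~\ref{thm:known}). That argument is
standard, and the main proof does not use it. The two theorems are
numbered as in the original paper.

\medskip\noindent
{\bf Related Work:}
The closest work is \citet{AKKSV}, which contains the only earlier proof
of the theorem that we know of. We keep two of its ideas: the residual is
orthogonal to the true scores, and the calibration step is at least as
good as $\tilde y-\beta g^{-1}(\tilde y)$. Their algorithm descends from
the Isotron and its variants for binary labels \citep{KS,KKKS}. In the
binary case, \citet{GHKRW} also alternate residual fitting with
recalibration, and \citet{GGKS} turn the resulting guarantees into
squared-error bounds by means of Fenchel duality. More recently,
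\citet{HLPTV} study the convergence of boosting when predictions are fed
back as features, and \citet{BEW} fit multi-class links
nonparametrically. These papers analyze other algorithms.

On the optimization side, the devices we use are well known. Comparing a
minimum with the value after one gradient step is the usual route to
co-coercivity, and inequality~\eqref{eq:corr} below comes from a weak
form of Theorem~2.1.12 of \citet{Nesterov}. Replacing a uniform bound on
the search direction by its size at the optimum is familiar from
stochastic gradient descent \citep{BM,NSW,Gower}. The final induction is
the one used for the Frank--Wolfe method \citep[see][]{Jaggi}, and the
proof of Theorem~\ref{thm:known} is the usual three-point argument for
gradient descent \citep[see][]{BT}. Our contribution is the observation
that these devices apply to the calibration step and remove most of its
analysis.

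\section{Setting and Algorithms}

We first set up the loss, and then treat known and unknown links in turn.
The theorems are proved in the appendix.

\subsection{Warmup: The Loss as a Function of the Scores}

The data are $(x_i,y_i)\in\R^d\times\R^k$ for $i=1,\dots,n$. The link is
$g=\nabla\Phi$ for a differentiable convex function $\Phi:\R^k\to\R$. We
assume that for all $p,q\in\R^k$,
\begin{equation}\label{eq:link}
 \norm{g(p)-g(q)}_2\le L\norm{p-q}_2,\qquad
 (g(p)-g(q))^T(p-q)\ge\mu\norm{p-q}_2^2,
\end{equation}
where $L>0$ and $\mu\ge0$. When $\mu>0$ we write $\kappa=L/\mu\ge1$.

Labels, predictions and scores are all elements $a=(a_1,\dots,a_n)$ of
$(\R^k)^n$, which we equip with
\[
 \ip{a}{b}=\frac1n\sum_{i=1}^n a_i^Tb_i,\qquad \norm{a}^2=\ip{a}{a}.
\]
Maps on $\R^k$, such as $g$, act on each $a_i$ separately. Let $V$ be the
subspace of linear scores $(Wx_1,\dots,Wx_n)$ with $W\in\R^{k\times d}$,
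and let $P$ be the orthogonal projection onto $V$. For a target matrix
$W^*$, specified in each theorem, put
\[
 z=(W^*x_1,\dots,W^*x_n)\in V,\qquad R=\norm{z}.
\]
Thus $R^2=\operatorname{tr}(W^*\cov W^{*T})$, where
$\cov=\frac1n\sum_i x_ix_i^T$.

\begin{definition}[Loss of a score vector]
For $a\in(\R^k)^n$, let
\[
 F(a)=\frac1n\sum_{i=1}^n\bigl(\Phi(a_i)-y_i^Ta_i\bigr),
 \qquad\text{so that}\qquad \nabla F(a)=g(a)-y .
\]
\end{definition}

The gradient is taken with respect to $\ip{\cdot}{\cdot}$. On $V$, the
function $F$ is the calibrated sample loss
$\ell_n(W)=F(Wx_1,\dots,Wx_n)$ of \citet{AKKSV}. We will also evaluate it
outside $V$.

\begin{lemma}\label{lem:quad}
For all $a,b\in(\R^k)^n$,
\[
 \frac\mu2\norm{b-a}^2\le F(b)-F(a)-\ip{\nabla F(a)}{b-a}
 \le\frac L2\norm{b-a}^2 .
\]
\end{lemma}

\begin{proof}
The middle expression equals
$\int_0^1\ip{g(a+\tau(b-a))-g(a)}{b-a}\,d\tau$. By~\eqref{eq:link}, the
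integrand lies between $\mu\tau\norm{b-a}^2$ and $L\tau\norm{b-a}^2$.
\end{proof}

\subsection{Known Link Function}

If $g$ is known, one can minimize $\ell_n$ by preconditioned gradient
descent.

\begin{algo}[Generalized Least Squares; \citealp{AKKSV}]\label{alg:known}
Start from $W_0=0$. For $t=0,1,\dots$, set
\[
 W_{t+1}=W_t-\frac1L\Bigl(\frac1n\sum_{i=1}^n
 \bigl(g(W_tx_i)-y_i\bigr)x_i^T\Bigr)\cov^{-1},
\]
using the pseudo-inverse if $\cov$ is singular.
\end{algo}

\begin{theorem}\label{thm:known}
Suppose that~\eqref{eq:link} holds and that $W^*$ minimizes $\ell_n$.
Then for all $t\ge1$, Algorithm~\ref{alg:known} satisfies
\[
 \ell_n(W_t)-\ell_n(W^*)\le\frac{LR^2}{2(t+1)}\le\frac{2LR^2}{t+4}.
\]
If $\mu>0$, it also satisfies
\[
 \ell_n(W_t)-\ell_n(W^*)\le
 \frac L2\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^tR^2 .
\]
\end{theorem}

The original statement prints $\norm{W^*}$ and $\norm{W^*}_F$ in place of
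$R$, although its proof works with $R$. If $\cov\preceq I$, then
$R\le\norm{W^*}_F$ and the Frobenius form follows. That form cannot hold
for all data, since multiplying every $x_i$ by $c$ leaves the losses of
the iterates unchanged and divides $W^*$ by $c$.

\subsection{Unknown Link Function}

Now let $\mu>0$. Then $g$ is a bijection of $\R^k$, because for each $q$
the strongly convex function $p\mapsto\Phi(p)-q^Tp$ has exactly one
stationary point. The learner does not know $g$, but has a dictionary
$G:\R^k\to\R^m$. Write $\lin(G)$ for the linear space of maps
$p\mapsto\widetilde WG(p)$ with $\widetilde W\in\R^{k\times m}$. As in
\citet{AKKSV}, we assume that
\begin{equation}\label{eq:dict}
 \lin(G)\text{ contains the identity map and }g^{-1}.
\end{equation}
Let $C\subseteq\R^k$ be a closed convex set containing all the labels,
and let $\clip$ be the Euclidean projection onto $C$. In the original
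setting $C$ is the probability simplex. Taking $C=\R^k$ turns clipping
off.

\begin{algo}[Calibrated Least Squares; \citealp{AKKSV}]\label{alg:unknown}
Start from predictions $\hat y^{(0)}$. For $t=1,2,\dots$, fit the
residual and then calibrate:
\begin{align}
 W_t&\in\argmin_W\sum_{i=1}^n\norm{y_i-\hat y_i^{(t-1)}-Wx_i}_2^2,
 &\tilde y_i^{(t)}&=\hat y_i^{(t-1)}+W_tx_i,\label{eq:fit}\\
 h_t&\in\argmin_{h\in\lin(G)}\sum_{i=1}^n\norm{y_i-h(\tilde y_i^{(t)})}_2^2,
 &\hat y_i^{(t)}&=\clip\bigl(h_t(\tilde y_i^{(t)})\bigr).\label{eq:cal}
\end{align}
\end{algo}

The link $g(p)=p+\ones/k$ already shows why this converges. The residual
$r=\tilde y^{(t)}-y$ is orthogonal to $z$, and
$g^{-1}(\tilde y^{(t)})=z+r$. The calibration map
$\mathrm{id}-\beta g^{-1}$ therefore has error
\[
 \norm{(1-\beta)r-\beta z}^2=(1-\beta)^2\norm{r}^2+\beta^2R^2 .
\]
The gain is of first order in $\beta$. The cost is of second order and
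involves only the true scores. We show that the same holds, up to
constants, for every link satisfying~\eqref{eq:link}.

\begin{theorem}[Main theorem]\label{thm:unknown}
Suppose that $y_i=g(W^*x_i)$ for all $i$, that~\eqref{eq:link} holds with
$\mu>0$, and that~\eqref{eq:dict} holds. Let
$e_t=\frac1n\sum_{i=1}^n\norm{\hat y_i^{(t)}-y_i}_2^2$ be the error of
Algorithm~\ref{alg:unknown}. Then for every $\hat y^{(0)}$ and all
$t\ge0$,
\begin{equation}\label{eq:general}
 e_t\le\frac{B}{t+4\kappa},\qquad\text{where }
 B=\max\{8L^2R^2,\;4\kappa e_0\}.
\end{equation}
In particular, if $C$ is the probability simplex, $g(0)=\ones/k$ and
$\hat y^{(0)}=0$, then for all $t\ge1$,
\begin{equation}\label{eq:original}
 e_t\le\frac{8\kappa^2}{t+4\kappa}\le\frac{22\kappa^2}{t}.
\end{equation}
\end{theorem}

The outer inequality in~\eqref{eq:original} is Theorem~2 of
\citet{AKKSV}, whose initialization $W_0=0$ means $\hat y^{(0)}=0$. The
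labels may be class indicators or any other points of the simplex.

\section{Discussion}

The proof separates the hypotheses that make the algorithm converge from
those that fix the constant. Convergence needs only that the first
regression makes the residual orthogonal to $z$ without enlarging it, and
that the second competes with the maps $\mathrm{id}-\beta g^{-1}$. The
simplex and the value of $g(0)$ enter at the very end, to bound the two
numbers $R$ and $e_0$. In particular, \eqref{eq:general} applies without
change to multi-label prediction, where $C=[0,1]^k$.

Like the original, Theorem~\ref{thm:unknown} concerns the training error
on noiseless data with a strongly monotone link. We make no claim about
noisy labels, or about the optimality of the rate.

\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:known}]
The scores $s_t=(W_tx_i)_i$ satisfy $s_{t+1}=s_t-P\nabla F(s_t)/L$. Hence
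$s_{t+1}$ minimizes over $V$ the quadratic
$Q(s)=F(s_t)+\ip{\nabla F(s_t)}{s-s_t}+\frac L2\norm{s-s_t}^2$, and
$Q(s)=Q(s_{t+1})+\frac L2\norm{s-s_{t+1}}^2$ for $s\in V$. For such $s$,
Lemma~\ref{lem:quad} gives
\[
 F(s_{t+1})+\frac L2\norm{s-s_{t+1}}^2\le Q(s)
 \le F(s)+\frac{L-\mu}2\norm{s-s_t}^2 .
\]
Put $\delta_t=F(s_t)-F(z)$ and $D_t=\frac12\norm{s_t-z}^2$, so that
$D_0=R^2/2$. Taking $s=s_t$ shows that $\delta_t$ is nonincreasing.
Taking $s=z$ gives
\begin{equation}\label{eq:three}
 \delta_{t+1}+LD_{t+1}\le(L-\mu)D_t .
\end{equation}
Since $z$ minimizes $F$ on $V$, we have $\nabla F(z)\perp V$, so
$\mu D_t\le\delta_t\le LD_t$ by Lemma~\ref{lem:quad}.
Summing~\eqref{eq:three} now yields
$(t+1)\delta_t\le\delta_1+\dots+\delta_t+LD_t\le LD_0$, which is the
first claim. It also follows from~\eqref{eq:three} that
$(L+\mu)D_{t+1}\le(L-\mu)D_t$. Together with $\delta_t\le LD_t$, this
gives the second claim.
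\end{proof}

\bigskip

\begin{proof}[\bf Proof of Theorem~\ref{thm:unknown}]
Fix $t\ge1$, and put $r=\tilde y^{(t)}-y$ and $v=g^{-1}(\tilde y^{(t)})$.
Step~\eqref{eq:fit} says that $r=(I-P)(\hat y^{(t-1)}-y)$, so
\[
 \ip{r}{z}=0\qquad\text{and}\qquad\norm{r}^2\le e_{t-1}.
\]
We have $\nabla F(v)=r$. We also have $\nabla F(z)=g(z)-y=0$, so $z$
minimizes $F$ over all of $(\R^k)^n$. The two sides of
Lemma~\ref{lem:quad} at $a=v$ therefore give
\[
 F(v)+\ip{r}{z-v}+\frac\mu2\norm{v-z}^2
 \;\le\;F(z)\;\le\;F(v-r/L)\;\le\;F(v)-\frac{\norm{r}^2}{2L}.
\]
Comparing the two ends and using $\ip{r}{z}=0$, we obtain
\begin{equation}\label{eq:corr}
 2\ip{r}{v}\ge\frac1L\norm{r}^2+\mu\norm{v-z}^2 .
\end{equation}

Let $0\le\beta\le\mu/2$. By~\eqref{eq:dict}, the map
$\mathrm{id}-\beta g^{-1}$ is a candidate in step~\eqref{eq:cal}, and its
residual is $r-\beta v$. Clipping does not increase the distance to
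$y_i\in C$. Using~\eqref{eq:corr} and
$\norm{v}^2\le2\norm{v-z}^2+2R^2$, we get
\begin{align}
 e_t&\le\norm{r-\beta v}^2
 =\norm{r}^2-2\beta\ip{r}{v}+\beta^2\norm{v}^2\notag\\
 &\le(1-\beta/L)\norm{r}^2-\beta(\mu-2\beta)\norm{v-z}^2+2\beta^2R^2\notag\\
 &\le(1-\beta/L)\,e_{t-1}+2\beta^2R^2.\label{eq:step}
\end{align}

We now prove~\eqref{eq:general} by induction. It holds at $t=0$ because
$B\ge4\kappa e_0$. For $t\ge1$, put $N=t+4\kappa$ and take
$\beta=2L/N\le\mu/2$ in~\eqref{eq:step}. Since $8L^2R^2\le B$,
\[
 e_t\le\frac{N-2}{N}\cdot\frac{B}{N-1}+\frac{B}{N^2}
 =\frac BN\Bigl(1-\frac1{N-1}+\frac1N\Bigr)\le\frac BN .
\]

Finally, assume the hypotheses of~\eqref{eq:original}. Each $y_i$ lies in
the simplex, so $e_0=\norm{y}^2\le1$ and
$\norm{y_i-\ones/k}_2^2=\norm{y_i}_2^2-1/k\le1$. By strong monotonicity
and the Cauchy--Schwarz inequality, $\mu R\le\norm{g(z)-g(0)}\le1$. Hence
$B\le\max\{8\kappa^2,4\kappa\}=8\kappa^2$.
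\end{proof}

\end{document}
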